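\documentclass[12pt]{article}

\usepackage{hyperref,amsthm,amsmath,amsfonts,amssymb,algorithm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\1}{\mathbf 1}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\DeclareMathOperator{\out}{out}
\DeclareMathOperator{\inn}{in}
\DeclareMathOperator{\KL}{KL}

\title{The Price of Polynomial Time in the Recovery of Clusters in Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $T_0$ be a direct sum of $k \geq 2$ irreducible stochastic matrices, of total order $n$, and let $T = T_0 + xE$ be stochastic.  With unlimited computation, the clusters of $T_0$ can be recovered from $T$ as long as $x\|E\|_2 < \rho/2$, where $\rho$ is the distance from $T_0$ to the nearest chain with $k$ different clusters.  This radius can be exponentially larger than the singular value gap on which spectral methods rely.  We show that efficient recovery costs a factor of $(\log n)^{1/2 + o(1)}$.  A deterministic polynomial-time algorithm recovers all clusters of every $T_0$ exactly when $x\|E\|_2 \leq \rho/(12\sqrt{\ln n})$.  Conversely, under the randomized Exponential Time Hypothesis, no quasi-polynomial-time algorithm can replace $12\sqrt{\ln n}$ by $o(\sqrt{\log n/\log\log n})$.  This holds even if $T$ is symmetric, there are two clusters of equal size, and only $51\%$ of the states have to be classified correctly.
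\end{abstract}

\section{Introduction}

A Markov chain is clustered if its states fall into groups between which it rarely moves.  Suppose that such a chain arises by perturbing one whose groups do not communicate at all.  How large can the perturbation be before the groups can no longer be found?  We show that the answer changes when the groups must be found efficiently, and we determine by how much, up to a factor of $\sqrt{\log\log n}$.

The usual algorithms for this task work with eigenvectors~\cite{DHFS} or singular vectors~\cite{FMSV,CK}; see~\cite{Tif} for a combinatorial method for reversible chains.  Our starting point is the note of Cole~\cite{Cole}.  There one observes a stochastic matrix $T = T_0 + xE$, where $T_0$ is \emph{purely clustered}, i.e.\ a direct sum of $k$ irreducible stochastic matrices.  Write $\delta := x\|E\|_2$, and let $\sigma$ be the smallest nonzero singular value of $I - T_0$.  Cole recovers all clusters when $\delta = O(\sigma/\sqrt{n_1})$, where $n_1$ is the largest cluster size.  For clusters of equal size he approximates one of them when $\delta = O(\sigma)$.  He asks whether these conditions can be relaxed.  The rounding algorithm of Sinop~\cite{Sinop} gives approximations for clusters of arbitrary sizes, but it also needs a subspace that is isolated by a gap.

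For a given $T_0$, however, the gap need not be the obstruction.  The right benchmark is
\[\rho = \rho(T_0) := \min_{T'}\|T' - T_0\|_2,\]
where $T'$ ranges over the stochastic matrices that are block diagonal with respect to some \emph{other} partition into $k$ parts.  It plays the role of the minimum distance of a code.  We prove the following:
\begin{itemize}
\item \textbf{The radius of recovery} (Section~\ref{sec:radius}).  The clusters are determined by $T$ for noise levels below $\rho/2$, and not above.  We express $\rho$, within a factor of 2, through norms of submatrices of $T_0$.  It is always $\Omega(\sigma/\sqrt{n_1})$, and it can be $\Omega(n^{-1/4})$ while $\sigma = 2^{-\Omega(\sqrt n)}$.
\item \textbf{Exact recovery in polynomial time} (Sections~\ref{sec:one} and~\ref{sec:all}).  Given only $T$ and $k$, we recover all clusters when $\delta \leq \rho/(12\sqrt{\ln n})$.  A single well-connected cluster can be recovered however fragile the others are.
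\item \textbf{Hardness, even of approximate recovery} (Section~\ref{sec:hard}).  This is our main result.  Recovery for all $\delta \leq \rho/\alpha$ is impossible in polynomial time for constant $\alpha$ unless $\mathrm{NP} = \mathrm{RP}$.  It is impossible for $\alpha = o(\sqrt{\log n/\log\log n})$ under the randomized Exponential Time Hypothesis (ETH).
\end{itemize}

The closest hardness results we know concern optimization.  Chv\'atal~\cite{Chv} showed that it is NP-hard to decide whether a graph has a cut whose edges form a matching, which is a cut of spectral norm at most 1.  Charikar, Gupta and Schwartz~\cite{CGS} studied cuts that minimize the largest load on a vertex, and gave an $O(\sqrt n)$-approximation for the $s$--$t$ version.  Kasperski and Zieli\'nski~\cite{KZ} proved nearly logarithmic hardness for cuts evaluated under many arbitrary cost scenarios.  Hardness of \emph{recovery} needs more than a gap between yes- and no-instances.  The instance must have one cheap cut, and \emph{every other cut}, however local, must be expensive.  We obtain such instances from a chain whose states are decision trees.  Huang's sensitivity theorem~\cite{Huang,ABKRT} turns a cheap cut into a polynomial of low degree, and it does so at exactly the rate that matches our algorithm.

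\subsection{Notation}

\begin{itemize}
\item $S_1, \ldots, S_k$ -- the clusters of $T_0$, of sizes $n_1 \geq \ldots \geq n_k$.  They form the partition $\cP_0$ of $[n]$.  We assume $2 \leq k < n$; in particular $\ln n > 1$.
\item $\|\cdot\|$ -- the Euclidean norm of a vector or the spectral norm of a matrix.  Thus $\delta = \|T - T_0\|$.
\item $A[X, Y]$ -- the submatrix with rows $X$ and columns $Y$.  Also $A[X] := A[X, X]$ and $\bar X := [n] \setminus X$.
\item $c_A(X, Y) := \max\{\|A[X, Y]\|, \|A[Y, X]\|\}$, for disjoint $X$ and $Y$.
\item $\out_A(S) := c_A(S, \bar S)$ and $\inn_A(S) := \min_{\emptyset \neq U \subsetneq S}c_A(U, S \setminus U)$, with $\inn_A(S) = \infty$ if $|S| = 1$.
\item $\1$, $\1_U$, $J$ -- the all-ones vector, the indicator vector of $U$, and the all-ones matrix.
\item $T^{\cP} := \bigoplus_{C \in \cP}\big(T[C] + (I - T[C])J/|C|\big)$ -- the stochastic matrix obtained by applying the dangling node fix~\cite{CK} to each part of a partition $\cP$.
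\end{itemize}
Input matrices are assumed to be rational.

\section{The radius of recovery}\label{sec:radius}

We first observe that the distance from $T$ to the chains with a \emph{given} partition is easy to estimate.

\begin{lemma}\label{lem:dnf}
If $T$ and $T'$ are stochastic and $T'$ is block diagonal with respect to $\cP$, then $\|T - T^{\cP}\| \leq 2\|T - T'\|$.
\end{lemma}

\begin{proof}
Let $Z := T - T'$, $Z_0 := \bigoplus_{C \in \cP}Z[C]$ and $\Pi := \bigoplus_{C \in \cP}J/|C|$.  Since $(I - T[C])\1 = -Z[C]\1$, we have $T - T^{\cP} = Z - Z_0(I - \Pi)$.  Now use $\|Z_0\| \leq \|Z\|$ and $\|I - \Pi\| \leq 1$.
\end{proof}

For a nonempty $U \subset S_j$ with $|U| \leq n_j/2$, put $U' := S_j \setminus U$.  Define
\[\gamma := \min_{j,\,U}\ \max\left\{c_{T_0}(U, U'),\ \frac{\|T_0[U, U']\1\|}{\sqrt{|U| + n_2}}\right\}.\]
If $j \geq 2$, then $|U'| \leq n_2$ and the first term of the maximum is the larger one.  Hence
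\begin{equation}\label{eqn:gamma}
0 < \min_{j \geq 1}\inn_{T_0}(S_j) \leq \gamma \leq \min_{j \geq 2}\inn_{T_0}(S_j),
\end{equation}
where positivity follows from irreducibility.

\begin{theorem}\label{thm:radius}
The following hold for every purely clustered $T_0$.
\begin{enumerate}
\item[(a)] If $\delta < \rho/2$, then every stochastic matrix with $k$ diagonal blocks that is within distance $\delta$ of $T$ has the partition $\cP_0$.
\item[(b)] If $\theta > \rho/2$, then some stochastic matrix is within distance $\theta$ both of $T_0$ and of a purely clustered matrix with $k$ clusters and a different partition.
\item[(c)] $\sigma/\sqrt{2n_2 + 4} \leq \gamma \leq \rho \leq 2\gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is the triangle inequality.  For (b), take a matrix $T'$ attaining $\rho$, make its blocks positive by an arbitrarily small change, and take the midpoint of $T_0$ and $T'$.

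For (c), let $j$ and $U$ attain $\gamma$.  The null space of $I - T_0$ is spanned by the vectors $\1_{S_i}$, and the squared distance from $\1_U$ to it is $|U||U'|/n_j \geq |U|/2$.  Therefore
\[\frac{\sigma^2|U|}2 \leq \|(I - T_0)\1_U\|^2 = \|T_0[U, U']\1\|^2 + \|T_0[U', U]\1\|^2 \leq \gamma^2(2|U| + n_2),\]
which gives the first inequality.

Next, obtain $\cP$ from $\cP_0$ by moving $U$ to the largest cluster other than $S_j$.  That cluster has at least $n_2$ states.  With respect to $\cP$, the off-diagonal part of $T_0 - T_0^{\cP}$ has norm $c_{T_0}(U, U') \leq \gamma$.  The diagonal part consists of two blocks of rank at most one.  Their norms are at most $\|T_0[U, U']\1\|/\sqrt{|U| + n_2} \leq \gamma$ and $\|T_0[U', U]\1\|/\sqrt{|U'|} \leq \gamma$.  Hence $\rho \leq 2\gamma$.

Finally, let $T'$ attain $\rho$, with partition $\cP'$.  If $\cP'$ splits some $S_j$ with $j \geq 2$, then $\rho \geq \inn_{T_0}(S_j) \geq \gamma$.  Otherwise $S_1$ meets $p \geq 2$ parts of $\cP'$.  Each of the other $k - p$ parts contains one of $S_2, \ldots, S_k$, so our $p$ parts together contain at most $p - 1$ of these clusters.  Discard a part having the largest intersection with $S_1$.  One of the remaining $p - 1$ parts, say $B$, contains at most one of $S_2, \ldots, S_k$.  Thus $U := B \cap S_1$ satisfies $|U| \leq n_1/2$ and $|B| \leq |U| + n_2$.  We have $c_{T_0}(U, U') \leq \rho$.  Moreover, the restriction of $(T' - T_0)\1_B$ to $U$ is $T_0[U, U']\1$, so this vector has norm at most $\rho\sqrt{|U| + n_2}$.  Hence $\gamma \leq \rho$.
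\end{proof}

The first inequality in (c) can be very far from tight.  Let $B$ be the birth--death chain on an even number $m$ of states that steps towards the nearer end with probability $2/3$ (staying put at an end) and away from it with probability $1/3$.  Let $T_0$ consist of two copies of $B \otimes J/m$, with $J$ of order $m$, so that $n = 2m^2$.  If $f$ is the probability that $B$ reaches its right end before its left end, then $\|(I - B)f\| = 2^{-\Omega(m)}$, and so $\sigma = 2^{-\Omega(\sqrt n)}$.  On the other hand, each cluster consists of $m$ layers.  In any bipartition of a cluster, some state is separated from at least half of a layer to which it can move.  (If not, every layer lies entirely on the majority side of its successors, and the bipartition is trivial.)  Hence $\rho \geq 1/(3\sqrt{2m}) = \Omega(n^{-1/4})$.  This is much larger than every entry of $T_0$, so discarding small entries of $T$ is of no help either.

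\section{Exact recovery of one cluster}\label{sec:one}

Our algorithm repeatedly merges two groups of states that no cheap cut can separate, as in the minimum cut algorithm of Nagamochi and Ibaraki~\cite{NI}.  As in~\cite{PL}, it chooses the pair by comparing random walks.  The walk is not $T$, however: it is rebuilt at each step from singular vectors of submatrices of $T$.  The next lemma guarantees a suitable pair.  Its proof is an instance of the entropy method for random walks; cf.~\cite{BDKY}.

\begin{lemma}\label{lem:pair}
Let $Q$ be a stochastic matrix of order $m \geq 2$ with zero diagonal, and let $t \geq 2\ln m$.  Let $g_1, \ldots, g_m$ be the rows of $((1 + t)I - tQ)^{-1}$, and let $a \neq b$ minimize $\|g_a - g_b\|_1$.  Suppose that $X \subset [m]$ contains exactly one of $a$ and $b$, and that from every state a step of $Q$ crosses between $X$ and its complement with probability at most $\eta$.  Then $\eta \geq 1/(4t)$.
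\end{lemma}

\begin{proof}
The row $g_i$ is the distribution of the chain started at $i$ and stopped after a geometric number of steps with mean $t$.  It satisfies $(1 + t)g_i = e_i + t\sum_jQ_{ij}g_j$, where $e_i$ is the $i$th standard basis vector.  Let $h$ denote entropy and $\KL$ relative entropy, and choose $i$ with $h(g_i)$ minimal.  Taking the inner product with $-\ln g_i$ on the support of $g_i$ gives
\begin{align*}
(1 + t)h(g_i) &= -\ln g_i(i) + t\sum_jQ_{ij}\big(h(g_j) + \KL(g_j\|g_i)\big)\\
&\geq t\,h(g_i) + t\sum_jQ_{ij}\KL(g_j\|g_i).
\end{align*}
Since $Q_{ii} = 0$, some $j \neq i$ has $\KL(g_j\|g_i) \leq (\ln m)/t \leq 1/2$.  By Pinsker's inequality, $\|g_a - g_b\|_1 \leq \|g_i - g_j\|_1 \leq 1$.

A stopped walk crosses at most $\eta t$ times in expectation.  If, say, $a \in X$, then $g_a(X) \geq 1 - \eta t$ and $g_b(X) \leq \eta t$.  Hence $1 - 2\eta t \leq 1/2$.
\end{proof}

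Fix $A \in \R^{n \times n}$.  For a family $\cD$ of at least two disjoint nonempty sets with union $D$, let
\[\beta(\cD) := \min_{C \in \cD}c_A(C, D \setminus C).\]

\begin{algorithm}[H]
\caption{A tree of candidate clusters}\label{alg:tree}
Let $t := \lceil 2\ln n\rceil$, and let $\cC$ be the partition into singletons.  While $|\cC| \geq 2$:
\begin{enumerate}
\item Find $\cD \subseteq \cC$ maximizing $\beta(\cD)$.  If the maximum is 0, merge any two parts and go to the next iteration.
\item For $C \in \cD$, let $B_C$ be whichever of $A[C, D \setminus C]$ and $A[D \setminus C, C]^\top$ has the larger norm.  Find a unit vector $u$ such that $w := u^\top B_C$ satisfies $\|w\|^2 \geq \|B_C\|^2/2$.  Set $Q_{CC} := 0$, and $Q_{CC'} := \sum_{i \in C'}w_i^2/\|w\|^2$ for the other $C' \in \cD$.
\item Merge the two parts whose rows of $((1 + t)I - tQ)^{-1}$ are closest in $\ell_1$.
\end{enumerate}
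Return the family $\cF$ of all $2n - 1$ sets that occurred as parts.
\end{algorithm}

Step 1 can be done by peeling~\cite{MB}.  Start with $\cD = \cC$, repeatedly remove a part attaining the minimum in $\beta(\cD)$, and keep the best family seen.  Let $\cD^*$ be optimal, and consider the last family in this sequence that contains $\cD^*$.  Its minimum is attained by a member of $\cD^*$, so it is optimal too, because $c_A$ is monotone in each argument.  Spectral norms of rational matrices can be compared exactly in polynomial time.  The power method gives a rational multiple of a suitable $u$, and $Q$ does not depend on the scaling.  Thus the algorithm runs in deterministic polynomial time.

\begin{theorem}\label{thm:tree}
For every $A \in \R^{n \times n}$, the family $\cF$ contains every nonempty set $S \subsetneq [n]$ with $\inn_A(S) > 5\sqrt{\ln n}\,\out_A(S)$.
\end{theorem}

\begin{proof}
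Suppose that $S \notin \cF$.  Consider the first iteration that merges a part inside $S$ with a part outside $S$.  At that time $S$ is a union of at least two parts.  These parts compete in Step 1, so $\beta := \beta(\cD) \geq \inn_A(S)$.  If $\beta = 0$, then $S$ does not satisfy the hypothesis, so let $\beta > 0$.

For each $C \in \cD$, the entries of $w$ on the opposite side of the cut $(S, \bar S)$ are obtained by multiplying $u^\top$ by a submatrix of $A[S, \bar S]$, of $A[\bar S, S]$, or of one of their transposes.  Their squares therefore sum to at most $\out_A(S)^2$, while $\|w\|^2 \geq \beta^2/2$.  Lemma~\ref{lem:pair} applies with $\eta = 2\out_A(S)^2/\beta^2$.  Since $t \leq 3\ln n$, it gives
\[\inn_A(S)^2 \leq \beta^2 \leq 8t\out_A(S)^2 \leq 24(\ln n)\out_A(S)^2.\qedhere\]
\end{proof}

\begin{corollary}\label{cor:one}
If $\delta \leq \inn_{T_0}(S_j)/(6\sqrt{\ln n})$, then Algorithm~\ref{alg:tree} applied to $T$ returns a family containing $S_j$.
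\end{corollary}

\begin{proof}
We have $\out_T(S_j) \leq \delta$ and $\inn_T(S_j) \geq \inn_{T_0}(S_j) - \delta > 5\sqrt{\ln n}\,\delta$.
\end{proof}

Nothing is assumed here about the other clusters.  Given a state of $S_j$ and a number $\theta$ with $\delta \leq \theta \leq \inn_{T_0}(S_j)/(6\sqrt{\ln n})$, we can also point to $S_j$: it is the smallest member of $\cF$ that contains the state and has $\out_T \leq \theta$.

\section{Exact recovery of all clusters}\label{sec:all}

We now select the partition from $\cF$ without knowing $\delta$, $\rho$, or the cluster sizes.  The largest cluster need not belong to $\cF$, since~\eqref{eqn:gamma} does not bound $\inn_{T_0}(S_1)$ from below in terms of $\gamma$.  We therefore find it as a complement.  For $\emptyset \neq C \subsetneq [n]$, let
\[d_T(C) := \max\left\{\out_T(C),\ \frac{\|T[C, \bar C]\1\|}{\sqrt{|C|}}\right\}.\]

\begin{algorithm}[H]
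\caption{Selecting the partition}\label{alg:all}
\begin{enumerate}
\item Run Algorithm~\ref{alg:tree} on $T$, and remove $[n]$ from $\cF$.
\item For each $\theta \in \{d_T(C) : C \in \cF\}$, list the inclusion-minimal members of $\{C \in \cF : d_T(C) \leq \theta\}$.  If there are $k - 1$ or $k$ of them, then each choice of $k - 1$ of them, together with the complement of their union, is a candidate partition (provided that this complement is nonempty).
\item Return a candidate $\cP$ minimizing $\|T - T^{\cP}\|$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:all}
Algorithm~\ref{alg:all} runs in deterministic polynomial time, and it returns $\cP_0$ whenever $\delta \leq \rho/(12\sqrt{\ln n})$.
\end{theorem}

\begin{proof}
There are $O(nk)$ candidates, so the running time is polynomial.  By Theorem~\ref{thm:radius}, $\delta \leq \gamma/(6\sqrt{\ln n})$.  By~\eqref{eqn:gamma} and Corollary~\ref{cor:one}, the sets $S_2, \ldots, S_k$ belong to $\cF$.

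Since $T[C, \bar C]\1 = \1 - T[C]\1$, we have $|d_T(C) - d_{T_0}(C)| \leq \delta$ for all $C$.  Thus $d_T(S_j) \leq \delta$ for every $j$.  Now let $U$ be a nonempty proper subset of some $S_j$ with $j \geq 2$, or a nonempty subset of $S_1$ of size at most $n_1/2$.  Then $d_{T_0}(U) \geq \gamma$, and so $d_T(U) \geq \gamma - \delta > \delta$.

Let $\theta$ be the largest value in Step 2 that does not exceed $\delta$.  The sets $S_2, \ldots, S_k$ are then among the minimal members.  Any two members of $\cF$ are nested or disjoint, so any further minimal member lies in $S_1$.  It must contain more than half of $S_1$, so there is at most one such member.  Hence $\cP_0$ is a candidate.

By Lemma~\ref{lem:dnf}, $\|T - T^{\cP_0}\| \leq 2\delta$.  Every other candidate has $\|T - T^{\cP}\| \geq \rho - \delta > 2\delta$.
\end{proof}

The last step needs only $\delta < \rho/3$.  We may therefore add to the candidates every $k$-part output of the projection algorithm of~\cite{Cole}, trying all $\binom n2$ thresholds.  By Theorem~\ref{thm:radius}(c), the combined algorithm also retains the guarantee $\delta = O(\sigma/\sqrt{n_1})$.

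\section{Hardness of approximate recovery}\label{sec:hard}

We now show that the factor $\sqrt{\ln n}$ in Theorem~\ref{thm:all} is almost entirely unavoidable.

\begin{theorem}\label{thm:hard}
Let $\alpha(n) > 0$ be nondecreasing.  Suppose that a randomized algorithm has the following property.  Whenever $T_0$ is symmetric and purely clustered with two clusters of equal size, and $T$ is symmetric and stochastic with $\|T - T_0\| \leq \rho(T_0)/\alpha(n)$, the algorithm on input $T$ returns, with probability at least $2/3$, a set $\hat S$ such that $|\hat S \triangle S_j| \leq 0.49n$ for some $j$.
\begin{enumerate}
\item[(a)] If it runs in polynomial time and $\alpha$ is bounded, then $\mathrm{NP} = \mathrm{RP}$.
\item[(b)] If it runs in quasi-polynomial time and $\alpha = O((\log n)^{1/2 - \epsilon})$ for some $\epsilon > 0$, then SAT can be solved in randomized quasi-polynomial time.
\item[(c)] If it runs in quasi-polynomial time and $\alpha = o(\sqrt{\log n/\log\log n})$, then for every $\epsilon > 0$, SAT on formulas of length $N$ can be solved in randomized time $O(2^{N^\epsilon})$.  In particular, the randomized ETH fails.
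\end{enumerate}
\end{theorem}

\subsection{Results used in the proof}

The degree of a Boolean function is the degree of the real multilinear polynomial that represents it.  We use five known results.
\begin{enumerate}
\item[(F1)] (Huang~\cite{Huang}, in the form of~\cite[Theorem~1]{ABKRT}.)  Let $f : \{0, 1\}^s \to \{0, 1\}$ be nonconstant, and let $B_f$ be the submatrix of the adjacency matrix of the $s$-cube with rows $f^{-1}(0)$ and columns $f^{-1}(1)$.  Then $\deg f \leq \|B_f\|^2$.
\item[(F2)] (Nisan and Szegedy~\cite{NS}.)  At any input of a Boolean function of degree $d$, a family of pairwise disjoint sets of coordinates, each of which changes the value when flipped, has at most $2d^2$ members.
\item[(F3)] (The PCP theorem~\cite{ALMSS}, with its efficient witness map~\cite[Section~9.3.2]{Gold}, and parallel repetition~\cite{Raz}.)  There are a constant $c_0 > 0$ and a polynomial-time map from formulas $\varphi$ to 3CNF formulas $\psi$ with the following properties.  A satisfying assignment of $\varphi$ can be transformed in polynomial time into one of $\psi$.  If $\varphi$ is unsatisfiable, then for every $q$ the following game is won with probability at most $2^{-c_0q}$.  Choose $q$ clauses of $\psi$ independently and uniformly, and a uniform variable from each.  One player sees the clauses and assigns their variables so as to satisfy them.  The other sees only the chosen variables and assigns them.  The players win if they agree on the chosen variables.
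\item[(F4)] (Valiant and Vazirani~\cite{VV}.)  A randomized polynomial-time map sends unsatisfiable formulas to unsatisfiable ones, and sends satisfiable formulas, with inverse polynomial probability, to formulas with exactly one satisfying assignment.
\item[(F5)] (Guruswami and Sudan~\cite{GS}.)  There is a binary code with polynomial-time encoding for which all messages whose codewords lie within relative distance $0.499$ of a given word can be listed in polynomial time.
\end{enumerate}

\subsection{A graph of decision trees}

Let $\varphi$ be a formula of length $N$ in variables $y_1, \ldots, y_m$, and let $2 \leq K \leq N$ be an integer.  Let $q$ be the least positive integer with $2^{-c_0q} < 1/(4K^6)$, and put $r := 3q = O(\log K)$.

\paragraph{Constraints.}  For $i \in [m]$ and $b \in \{0, 1\}$, let $\psi_{i,b}$ be the formula that (F3) associates with $\varphi \wedge (y_i = b)$.  Build a circuit of polynomial size and fan-in at most two, with inputs $y_1, \ldots, y_m$, that computes the witness maps of all the $\psi_{i,b}$ and the codeword (F5) of its input.  Let $y_{m+1}, \ldots, y_M$ be its gates in topological order.  We identify the variables of each $\psi_{i,b}$ with distinct output gates.  The \emph{constraints} on $y \in \{0, 1\}^M$ are:
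\begin{itemize}
\item for each gate, that it has the correct value given its inputs;
\item for each $i$, $b$ and each clause $C$ of $\psi_{i,b}$, that $y_i \neq b$ or $C$ holds.
\end{itemize}
Every satisfying assignment of $\varphi$ extends, by evaluating the circuit, to a point $y^*$ that satisfies all the constraints.

\paragraph{Frames.}  A \emph{tree} is a binary decision tree that queries the variables $y_j$ and has unlabelled leaves.  The \emph{cell} of a leaf is the set of points $y$ that reach it; it may be empty.  A tree $F$ and a labelling $\lambda$ of its leaves by bits define a function $g_{F,\lambda} : \{0, 1\}^M \to \{0, 1\}$.  To \emph{delete} a leaf of a tree with at least two leaves, replace its parent by the subtree of its sibling.  This changes the function only on the cell of the deleted leaf.  The result of several deletions depends only on the set of leaves deleted.

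Let $W \subseteq [M]$ and $X \subseteq \{0, 1\}^W$.  The \emph{trie} of $X$ queries the variables of $W$ in increasing order, and stops when $W$ is exhausted or no element of $X$ agrees with the answers.  It has at most $|X||W| + 1$ leaves, one of which corresponds to each $a \in X$.

A \emph{frame} is a tree obtained as follows.  Start with a tree with at most $2K$ leaves, replace one leaf by a trie with $|W| \leq r$ and $|X| \leq 2K$, and then delete any number of leaves.  Frames are closed under deletion, and every tree with at most $2K$ leaves is a frame.  A frame has at most $s := 2K(r + 1)$ leaves, and the number of frames is at most
\[(4M)^{2K} \cdot 2K \cdot (M + 1)^r \cdot (2^r + 1)^{2K} \cdot 2^s = N^{O(K)}.\]

\paragraph{States and edges.}  Each state carries a Boolean function of $y$.  There are three kinds.
\begin{itemize}
\item \emph{Cubes.}  For each frame $F$ there is one state per labelling $\lambda$, carrying $g_{F,\lambda}$.  Two labellings of $F$ are joined by an edge of weight 1 if they differ at exactly one leaf.
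\item \emph{Stars.}  For each frame $F$ with at least two leaves and each $\lambda$, there is a new state carrying $g_{F,\lambda}$.  For each leaf $\ell$ of $F$, it is joined by an edge of weight 1 to a further new state, carrying the function obtained by deleting $\ell$.
\item \emph{Probes.}  Let $n_0$ be the number of states so far.  For each gate $y_j$ holding a bit of the codeword, there are $100n_0$ states carrying $y_j$ and $100n_0$ states carrying $1 - y_j$.
\end{itemize}
Finally, we add weight $K$ between any two distinct states whose functions differ only at points that violate one and the same constraint.  We call such an edge \emph{heavy}.  In particular, states with equal functions are joined by heavy edges.

Let $A$ be the weighted adjacency matrix.  It has order $n = N^{O(K)}$.  It can be computed in time $N^{O(K)}$, since each function depends on at most $2K + r$ variables.  Every function carried by a state is also carried by a cube state.

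Given a point $y^*$ as above, let $S^*$ be the set of states whose function equals 1 at $y^*$.  Negating all functions shows that $|S^*| = n/2$.  No heavy edge leaves $S^*$.  In a cube or a star, an edge can leave $S^*$ only if it relabels or deletes the leaf whose cell contains $y^*$.  Hence
\begin{equation}\label{eqn:matching}
\text{the edges between $S^*$ and its complement form a matching with unit weights.}
\end{equation}

\subsection{There is no other cheap cut}

\begin{theorem}\label{thm:rigid}
Let $\emptyset \neq U \subsetneq [n]$ satisfy $\out_A(U) < \sqrt K$.  Then $\varphi$ is satisfiable.  If $\varphi$ has exactly one satisfying assignment, then $U$ is $S^*$ or its complement.
\end{theorem}

Fix such a set $U$ for the rest of this subsection.  No heavy edge leaves $U$, so whether a state lies in $U$ depends only on its function $g$.  Write $z(g) = 1$ if it does and $z(g) = 0$ otherwise.  Call a leaf of a labelled frame \emph{pivotal} if flipping its label changes $z$.  We have three properties:
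\begin{enumerate}
\item[(P1)] There is no constraint that is violated by every point in the cell of a pivotal leaf.
\item[(P2)] In a labelled frame, fewer than $K$ leaves have the property that deleting them changes $z$.
\item[(P3)] For each frame $F$, the function $\lambda \mapsto z(g_{F,\lambda})$ has degree less than $K$.
\end{enumerate}
Property (P1) comes from the heavy edges.  Property (P2) holds because $K$ cut edges at the centre of a star would give a row or column of $A[U, \bar U]$ of norm at least $\sqrt K$.  For (P3), the matrix $B_f$ of this function is, up to transposition, entrywise at most a submatrix of $A[U, \bar U]$.  Its norm is therefore less than $\sqrt K$, and (F1) applies.

A cut could be confined to the largest frames, which cannot be refined any further.  The stars rule this out.

\begin{lemma}\label{lem:shrink}
If there is a pivotal leaf, then there is one in a frame with at most $2K$ leaves.  If the path to the first leaf includes the answer $y_j = b$, then we may require the same of the second.
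\end{lemma}

\begin{proof}
Protect the pivotal leaf.  If an answer $y_j = b$ on its path is specified, protect also one leaf on the other branch of that query.  If the frame has more than $2K$ leaves, then at least $2K - 1$ are unprotected.  By (P2), applied with each of the two labels of the pivotal leaf, deleting one of them changes neither of the two values of $z$.  After this deletion the leaf is still pivotal, and the specified query is still on its path.  Now repeat.
\end{proof}

Although $z$ is defined only on small trees, (P3) lets us extend it to arbitrary functions of $r$ variables inside a cell.  This yields short lists of consistent local assignments.

\begin{lemma}\label{lem:lists}
Let $\ell$ be a pivotal leaf of a labelled frame $F$ with at most $2K$ leaves.  There are nonempty sets $L_W \subseteq \{0, 1\}^W$, for all $W \subseteq [M]$ with $|W| \leq r$, such that:
\begin{enumerate}
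\item[(a)] $|L_W| \leq 2K^3$;
\item[(b)] for each $a \in L_W$ there is a pivotal leaf whose path is the path to $\ell$ followed by the answers $y_W = a$;
\item[(c)] if $V \subseteq W$, then some element of $L_W$ restricts to an element of $L_V$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $H$ be the cell of $\ell$, and let $g_0$ be the function of the frame when $\ell$ is labelled 0.  For $X \subseteq \{0, 1\}^W$, let $g_{W,X}$ equal $g_0$ outside $H$ and equal the indicator of $y_W \in X$ on $H$.  For $|X| \leq 2K$, define
\[f_W(X) := z(g_{W,X}) + z(g_0) \bmod 2, \qquad \hat f_W(X) := \sum_{Y \subseteq X}(-1)^{|X \setminus Y|}f_W(Y),\]
the second sum being taken in $\R$.  All the functions $g_{W,Y}$ with $Y \subseteq X$ come from labellings of one frame, namely $F$ with the trie of $X$ in place of $\ell$.  These labellings form a subcube, so (P3) gives $\hat f_W(X) = 0$ for $K \leq |X| \leq 2K$.  By M\"obius inversion,
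\[p_W(X) := \sum_{Y \subseteq X,\ |Y| < K}\hat f_W(Y)\]
agrees with $f_W(X)$ whenever $|X| \leq 2K$.  We regard $p_W$, which is defined for \emph{all} $X$, as a polynomial of degree less than $K$ in the indicator vector of $X$.

A multilinear polynomial of degree at most $d$ that vanishes on all sets of size at most $d$ is zero.  We use this twice.  First, $p_W^2 - p_W$ has degree less than $2K$ and vanishes on sets of size at most $2K$.  Hence $p_W$ takes only the values 0 and 1.  Second, let $V \subset W$ with $|W \setminus V| = 1$, and let $\pi : \{0, 1\}^W \to \{0, 1\}^V$ be restriction.  We have $g_{W,\pi^{-1}(X)} = g_{V,X}$ and $|\pi^{-1}(X)| = 2|X|$.  Therefore
\begin{equation}\label{eqn:minor}
p_W(\pi^{-1}(X)) = p_V(X)
\end{equation}
for $|X| \leq K$.  Both sides have degree less than $K$ in $X$, so~\eqref{eqn:minor} holds for all $X$.  By iteration it holds for all $V \subseteq W$.  Taking $V = \emptyset$ and using that $\ell$ is pivotal, we get $p_W(\emptyset) = 0$ and $p_W(\{0, 1\}^W) = 1$.

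Call $X$ a \emph{1-set} if $p_W(X) = 1$.  On the subsets of an inclusion-minimal 1-set $X$, the function $p_W$ is a conjunction of $|X|$ variables, so $1 \leq |X| < K$.  Choose a maximal family of pairwise disjoint minimal 1-sets, and let $L_W$ be its union.  By (F2) at the input $\emptyset$, the family has at most $2K^2$ members, which gives (a).  If $a$ lies in a minimal 1-set $X$, then $f_W(X) \neq f_W(X \setminus \{a\})$.  Thus the leaf of $a$ in the trie of $X$ is pivotal, which gives (b).  By maximality, $L_W$ meets every 1-set of $p_W$.  The set $L_V$ contains a 1-set $X$ of $p_V$, and by~\eqref{eqn:minor} the set $\pi^{-1}(X)$ is a 1-set of $p_W$.  This gives (c).
\end{proof}

Decoding such lists by random choices is standard in hardness of approximation; see, e.g.,~\cite{AGH}.

\begin{lemma}\label{lem:input}
Let $i \leq m$.  If the path to a pivotal leaf includes the answer $y_i = b$, then $\varphi \wedge (y_i = b)$ is satisfiable.
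\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:shrink} and then Lemma~\ref{lem:lists}, and consider the game (F3) for $\psi_{i,b}$.  Let $W$ be the set of variables in the first player's clauses and $V \subseteq W$ the second player's variables, so that $|W| \leq r$.  Every $a \in L_W$ satisfies these clauses.  Indeed, if $a$ violated a clause $C$, then the cell of the pivotal leaf in Lemma~\ref{lem:lists}(b) would violate the constraint ``$y_i \neq b$ or $C$,'' contrary to (P1).  Let the players answer with uniformly random elements of $L_W$ and $L_V$.  By (a) and (c) they win with probability at least $1/(4K^6) > 2^{-c_0q}$.  The claim follows from (F3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Every labelling can be turned into the zero labelling one leaf at a time.  Since $z$ is not constant, there is a pivotal leaf.  By Lemmas~\ref{lem:shrink} and~\ref{lem:lists}(b) with $W = \{1\}$, there is one whose path includes an answer for $y_1$.  By Lemma~\ref{lem:input}, $\varphi$ is satisfiable.

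Now suppose that the satisfying assignment is unique, with extension $y^*$.  Call $j \in [M]$ \emph{bad} if the path to some pivotal leaf includes the answer $y_j = 1 - y_j^*$.  We claim that no index is bad.  Otherwise let $j$ be the least bad index.  By Lemma~\ref{lem:input} and uniqueness, $j > m$, so $y_j$ is a gate.  Let $W$ be the set of its inputs.  By Lemmas~\ref{lem:shrink} and~\ref{lem:lists}(b), there is a pivotal leaf whose path includes $y_j = 1 - y_j^*$ and $y_W = a$ for some $a$.  No index in $W$ is bad, so $a = y_W^*$.  But then every point in the cell violates the constraint of gate $j$, contrary to (P1).

It follows that the cell of every pivotal leaf contains $y^*$.  In any labelled frame we can therefore change the labels of all other leaves, one at a time, to the label of the leaf of $y^*$, and $z$ does not change.  Hence $z(g)$ equals the value of $z$ on the constant function $g(y^*)$.  As $U$ is nonempty and proper, it is $S^*$ or its complement.
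\end{proof}

\subsection{From the graph to a Markov chain}

Let $\tau$ be the reciprocal of the largest weighted degree, and set
\[T := I - \tau\big(\operatorname{diag}(A\1) - A\big).\]
This matrix is symmetric and stochastic, and it is computed from $\varphi$ alone.  If $\varphi$ is satisfiable, define $T_0$ by the same formula, with the same $\tau$, after removing the matching~\eqref{eqn:matching} from $A$.  The Laplacian of a matching has norm at most 2, so $\|T - T_0\| \leq 2\tau$.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Suppose that $\varphi$ has exactly one satisfying assignment.  Let $S$ be $S^*$ or its complement, and let $\emptyset \neq U \subsetneq S$.  By Theorem~\ref{thm:rigid} and~\eqref{eqn:matching},
\[K \leq \|A[U, \bar U]\|^2 \leq \|A[U, S \setminus U]\|^2 + \|A[U, \bar S]\|^2 \leq \|A[U, S \setminus U]\|^2 + 1.\]
Thus $\inn_{T_0}(S) \geq \tau\sqrt{K - 1} > 0$.  Since $T_0$ is symmetric, both of its blocks are irreducible.  By~\eqref{eqn:gamma} and Theorem~\ref{thm:radius}(c),
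\[\|T - T_0\| \leq \frac{2\rho(T_0)}{\sqrt{K - 1}}.\]
So the assumed algorithm succeeds on $T$ provided that
\begin{equation}\label{eqn:alpha}
4\alpha(n)^2 \leq K - 1.
\end{equation}

Let $\hat S$ be a successful output.  We try both $\hat S$ and its complement, so we may assume that $|\hat S \triangle S^*| \leq 0.49n$.  At least a $200/201$ fraction of the states are probes, so at most a $0.493$ fraction of the probes are misclassified.  For each bit of the codeword, choose one of its probes uniformly at random, and guess the bit from whether that probe lies in $\hat S$.  The expected fraction of wrong guesses is at most $0.493$.  By Markov's inequality, it is at most $0.499$ with probability at least $1/100$.  In that case (F5) produces a list containing the satisfying assignment, and we test each entry.

Combining this with (F4) and polynomially many repetitions, we solve SAT with one-sided error.  We stop the recovery algorithm at its time bound on inputs that violate its promise.  It remains to choose $K$ so that~\eqref{eqn:alpha} holds for large $N$.  Recall that $n \leq \bar n := N^{CK}$ for an absolute constant $C$, and that $\alpha(n) \leq \alpha(\bar n)$.

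For (a), take $K$ to be a large constant; then $\bar n$ is polynomial in $N$.  For (b), we may assume $\epsilon < 1/2$.  Take $K = \lceil(\log N)^{1/\epsilon}\rceil$.  Then $\log\bar n \leq CK^{1 + \epsilon}$, so $\alpha(\bar n)^2 = o(K)$, and the running time is quasi-polynomial in $N$.  For (c), take $K = \lceil N^\epsilon\rceil$ with $\epsilon > 0$ small.  Then $\log\bar n/\log\log\bar n = O(K/\epsilon)$, so again $\alpha(\bar n)^2 = o(K)$.  The running time is $2^{(\log\bar n)^{O(1)}} = 2^{N^{O(\epsilon)}}$, and $\epsilon$ is arbitrary.
\end{proof}

The same construction shows that it is hard even to \emph{detect} whether a chain is nearly decoupled in the sense of~\cite[Definition~2.2]{CK}, with the spectral norm.

\begin{corollary}
Let $\Delta(T)$ be the spectral distance from a symmetric stochastic matrix $T$ to the stochastic matrices that are block diagonal with respect to some nontrivial partition.  It is NP-hard to approximate $\Delta(T)$ within any constant factor.  Under the ETH, no polynomial-time algorithm approximates it within a factor of $o(\sqrt{\log n/\log\log n})$.
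\end{corollary}

\begin{proof}
If $\varphi$ is satisfiable, then $\Delta(T) \leq 2\tau$.  If not, then $\Delta(T) \geq \tau\sqrt K$ by Theorem~\ref{thm:rigid}.  The reduction is deterministic.  Choose $K$ as in the proofs of Theorem~\ref{thm:hard}(a) and~(c).
\end{proof}

\section{Concluding remarks}

Let $\alpha$ be the factor by which a polynomial-time algorithm must fall short of $\rho(T_0)$ if it is to work for all $T_0$.  Under the randomized ETH, Theorems~\ref{thm:all} and~\ref{thm:hard} place $\alpha$ between $\sqrt{\log n/\log\log n}$ and $\sqrt{\log n}$, up to constants, for both exact and approximate recovery.  We have not closed the remaining factor of $\sqrt{\log\log n}$.  It arises because a frame takes $\Theta(K\log N)$ bits to describe, whereas Lemma~\ref{lem:pair} rules out hard instances only below $2^{\Theta(K)}$ states.

The lower bound is a worst-case statement, and it would be useful to identify natural classes of chains that can be recovered up to a constant fraction of $\rho$.  One can also measure the perturbation by its largest absolute row sum.  Our reduction uses the spectral norm in an essential way through (F1), and we do not know the corresponding factor for that norm.

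\end{document}
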